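# Sampling Noise as Perturbation: Regret $\sqrt{KT/2}$ and the Price of Adaptivity in Adversarial Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the leading term of the minimax pseudo-regret in adversarial $K$-armed bandits with many arms. Follow-the-Perturbed-Leader (FTPL) pays separately for its perturbation and for the variance of its loss estimator. We propose a policy in which the sampling noise itself maintains the perturbation. Its regret is at most $(1+o(1))\sqrt{KT/2}$ against oblivious adversaries, which is half the best published bound. The same bound holds against adversaries that see the player's actions with delay $\alpha T$, for any fixed $\alpha>0$, and it is exactly minimax as $\alpha\to0$. No policy can attain it against adversaries without delay. Hence oblivious and adaptive adversaries have different minimax pseudo-regrets, by a factor of at least $\sqrt2$. The bound is also compatible with logarithmic regret in stochastic bandits.

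## 1. Introduction

In the multi-armed bandit problem, a player pulls one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. For adversarial losses, the minimax pseudo-regret has order $\sqrt{KT}$ (Auer et al., 2002; Audibert & Bubeck, 2009). The classical lower bound is $\sqrt{KT}/20$. The best published upper bound we know is $\sqrt{2KT}$ (Lattimore & Szepesvári, 2019; Zimmert & Lattimore, 2019).

Most policies feed an importance-weighted loss estimator to a full-information method. For FTPL, the weights are obtained by geometric resampling (Neu & Bartók, 2016), and Fréchet-type perturbations then give a Best-of-Both-Worlds (BOBW) guarantee (Honda et al., 2023; Lee et al., 2024). Chen et al. (2025) made resampling cheaper and less noisy. They found that the smaller variance improves the regret, and asked for a reduced-variance estimator for FTPL. Behind this lies a basic question: how much must a player pay for sampling noise, and is unbiased estimation the cheapest way to handle it?

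The answer depends on the adversary. Analyses based on unbiased estimators give the same pseudo-regret bound for oblivious and adaptive adversaries. The two are known to differ for path-length bounds (Bubeck et al., 2019) and for multiple players (Bubeck et al., 2020). We know of no published separation for the ordinary minimax pseudo-regret.

**Contribution of the Paper.** We propose *Branching Perturbed Leader* (BPL). It represents each arm by a branching population that is updated with unweighted rewards. Given the losses, the logarithm of this population behaves like the *true* cumulative reward minus an exponential perturbation. This leads to four results.

- BPL has leading regret $\sqrt{KT/2}$ against oblivious and delayed adversaries (Theorem 2).
- This is the exact minimax value as the relative delay tends to zero. For oblivious adversaries, it is within a factor $\sqrt2$ of optimal (Theorem 3).
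- Oblivious and adaptive adversaries are separated (Corollary 5). In particular, no bound that also covers adaptive adversaries is tight for oblivious ones, whatever estimator it uses.
- The guarantee extends to a BOBW guarantee (Corollary 6).

*Table 1.* Leading coefficients of $\sqrt{KT}$. The first three policies do not need to know $T$.

| Result | Adversary | Coefficient |
|---|---|---|
| FTPL (Honda et al., 2023) | adaptive | $17.8$ |
| FTPL (Chen et al., 2025) | adaptive | $17.37$ |
| Tsallis-INF (Zimmert & Seldin, 2021) | adaptive | $2$ |
| Zimmert & Lattimore (2019) | oblivious | $\sqrt2$ |
| **BPL** | oblivious, or delay $\alpha T$ | $1/\sqrt2$ |
| **Lower bound** | delay $o(T)$ | $1/\sqrt2$ |
| **Lower bound** | oblivious | $1/2$ |

## 2. Problem Setup

At round $t\in[T]$, the adversary chooses $\ell_t\in[0,1]^K$. The player pulls $I_t\in[K]$ and observes $\ell_{t,I_t}$. The pseudo-regret is
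$$\mathcal R(T)=\max_{i\in[K]}\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i}).$$
We use the centered rewards $g_{t,i}=1/2-\ell_{t,i}\in[-1/2,1/2]$ and write $Q=\sqrt{KT}$.

An adversary has *delay $d$* if $\ell_t$ is a function of $I_1,\dots,I_{t-d}$ and its own randomness. Delay $1$ gives the adaptive adversary, and delay $T$ gives the oblivious one. Let $\mathcal R^*_d$ be the minimax pseudo-regret when $K$, $T$ and $d$ are known.

All limits are taken along sequences satisfying
$$K\to\infty,\qquad T/K\to\infty,\qquad \log T=o(K).\tag{1}$$
For example, $T=K^p$ is allowed for any $p>1$. The letter $C$ denotes absolute constants. The terms $O(\cdot)$ and $o(\cdot)$ may depend on the fixed parameters $\alpha$ and $\varepsilon$ below, but are uniform over adversaries.

## 3. Proposed Algorithm

### 3.1. General Idea

This subsection is motivation and is not used in the proofs.

Give an arm a population $z\ge0$ and pull it with probability $\eta z$. Add each observed reward to $z$, charge a price for the pulling probability, and add an immigration $\iota$ in every round. The population then acts as an account for the arm's gains over the price. Since it stays nonnegative, the $K$ arms together lose at most about $KT\iota$ relative to the price.

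Let $G_t$ be the arm's cumulative reward minus the cumulative price. For rewards $\pm1/2$, the diffusion approximation is
$$dz=\eta z\,dG+\iota\,dt+\sqrt{\eta z/4}\,dB.$$
This is a branching diffusion with immigration, which preserves Gamma laws (Feller, 1951; Kawazu & Watanabe, 1971). Suppose $G$ is independent of the noise and $z_0$ is Gamma with shape $\theta=8\iota/\eta$. Then $z_t$ is Gamma with the same shape, and its scale satisfies $dS=\eta S\,dG+(\eta/8)dt$.

For small $\theta$, a standard Gamma variable is close to $e^{-r/\theta}$ with $r\sim\mathrm{Exp}(1)$. The population therefore becomes large by the time $G_t$ exceeds $r/(8\iota)$. This is the behavior of full-information FTPL (Kalai & Vempala, 2005), with no additional estimation error. The total cost is $KT\iota+1/(8\iota)$, whose minimum is $\sqrt{KT/2}$.

Three further steps are needed to obtain a policy.

- A good arm must not be forgotten, so we *promote* it to a reference policy.
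- The pulling probabilities must sum to at most one. We enforce this by a random *rent* that is almost independent of any single arm.
- The diffusion approximation fails near extinction. We randomize $\eta$ so that the adversary cannot exploit this.

Related urn schemes appear in clinical trials (Ivanova, 2003), and updates without importance weights appear in Zimmert & Marinov (2024). Noisy prices that hide one participant are used in private allocation (Hsu et al., 2014).

### 3.2. Reference Policy

We use a standard subroutine that combines Tsallis regularization (Audibert & Bubeck, 2009) with implicit exploration (Kocák et al., 2014; Neu, 2015).

There are $N$ experts, each proposing a distribution over arms in every round. Let $\bar\ell_{t,j}$ be the mean loss of expert $j$. With probability $\varepsilon$, the subroutine gets a *turn*. It then draws an expert from $w_t$, pulls an arm from that expert's distribution, and observes the loss $Y_t$. Put $\Gamma=\sqrt{NT/\varepsilon}$ and
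$$\hat\ell_{t,j}=\frac{Y_t\mathbf 1[\text{turn, and }j\text{ is drawn}]}{\varepsilon w_{t,j}+1/\Gamma},\qquad 
w_t=\arg\min_{w}\Big\{\sum_{s<t}\langle w,\hat\ell_s\rangle-2\sqrt{T/\varepsilon}\sum_j\sqrt{w_j}\Big\},$$
where the minimum is over the simplex.

**Lemma 1.** *Let $\varepsilon T\ge1$ and $D_{t,j}=\sum_{s\le t}(\hat\ell_{s,j}-\bar\ell_{s,j})$. Against any adaptive adversary, $\exp(D_{t,j}/\Gamma)$ is a supermartingale. Moreover, for all $t$ and $j$,*
$$\sum_{s\le t}\big(\langle w_s,\bar\ell_s\rangle-\bar\ell_{s,j}\big)\le\Gamma(5+E_1+E_2+E_3)+D_{t,j},$$
*where the variables $E_k\ge0$ do not depend on $t$ or $j$ and satisfy $\mathbb P[E_k>y]\le e^{-y}$.*

The proof is in Appendix A. BPL runs two copies of this subroutine.

The *background* copy has the $K$ arms as its experts. Its distribution is $u_t$.

The *reference* copy has $2P$ experts, called slots, with $P$ specified below. One slot proposes $u_t$. Each other slot is initially empty and may later hold a promoted arm, which it then proposes. Let $v_t$ be the mixture of the proposals of the nonempty slots, with weights proportional to $w_t$. Empty slots propose $v_t$, as in Freund et al. (1997). Thus the overall distribution of this copy is $v_t$, and its regret to a slot is zero while that slot is empty.

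### 3.3. Branching Perturbed Leader

Fix $\alpha\in(0,1]$ and $\varepsilon\in(0,1/100]$. Divide time into at most $n=\lceil1/\alpha\rceil$ blocks of length at most $d=\lceil\alpha T\rceil$. Set
$$\delta=\frac\varepsilon n,\quad \theta=\delta^3,\quad \mu=\frac Q{\sqrt8},\quad \iota=\frac1{8\mu},\quad \rho=\varepsilon\theta\mu,\quad h=\frac1{\theta\varepsilon^4K},$$
$$W=\varepsilon^{-3/4}Q,\qquad P=\Big\lceil\frac W{h\theta\mu}\Big\rceil,\qquad f(X)=\min\{1,T^{2(X-1+4\varepsilon)/\varepsilon}\}.$$
Let $\mathrm{Round}(y)$ be $y$ if $y\ge1$, and an independent Bernoulli$(y)$ variable if $0\le y<1$.

**Algorithm 1 (BPL).** At the start of each block, discard all populations. For each unpromoted arm $j$, independently draw $\theta_j\sim\mathrm{Unif}[\theta,2\theta]$ and $r_j\sim\mathrm{Exp}(1)$, and set
$$\eta_j=\frac1{\theta_j\mu},\qquad z_j=\mathrm{Round}\Big(\frac{\varepsilon}{K\eta_j}e^{-r_j/\theta_j}\Big).$$
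In each round $t$, do the following.

1. Put $x_{t,j}=\eta_jz_j$ for unpromoted arms and $x_{t,j}=0$ for the others. Let $X_t=\sum_jx_{t,j}$. Set the rent $\rho_t=\rho$ with probability $f(X_t)$, and $\rho_t=0$ otherwise.
2. Independently of the rent, choose one action:
   - with probability $\varepsilon$, give a turn to the background copy;
   - with probability $\varepsilon$, give a turn to the reference copy;
   - with probability $x_{t,j}$, *scout* arm $j$ by pulling it;
   - otherwise, pull an arm from $v_t$ and ignore the feedback.
3. Set $\pi_t=g_{t,I_t}\mathbf 1[\text{reference turn}]/\varepsilon$. For each unpromoted $j$, update
$$z_j\leftarrow\mathrm{Round}\big(z_j+g_{t,j}\mathbf 1[j\text{ scouted}]-x_{t,j}(\pi_t+\rho_t)+\iota\big).\tag{2}$$
4. Promote every arm with $\eta_jz_j\ge h$ and remove its population. Put
$$U_t=\sum_{s\le t}\rho_s+h\theta\mu\cdot(\text{number of promotions so far}).$$
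5. If $U_t\ge W$, *stop* and use a fresh background copy with turn probability one for the remaining rounds. Otherwise, put each newly promoted arm in a uniformly random empty slot.

The algorithm is well defined for all sufficiently late terms of (1). Indeed, $\eta_j\rho\in[\varepsilon/2,\varepsilon]$ and $\eta_j|\pi_t|=o(1)$, and a scouted population is at least one. Hence the argument of Round in (2) is nonnegative.

Since $K\eta_j=o(1)$, the total $X_t$ starts each block below $\varepsilon+o(1)$ and increases by at most $o(1)$ per round. When $X_t\ge1-4\varepsilon$, rent is certain and $X_t$ decreases. Therefore $X_t\le1-3\varepsilon$ always.

Finally, at least $P$ slots are empty at every assignment, and rent is charged at most
$$W/\rho+1\le4\varepsilon^{-7/4}/\theta\tag{3}$$
times.

## 4. Regret Analysis

### 4.1. Regret Bounds

**Theorem 2.** *Against every adversary with delay $\lceil\alpha T\rceil$, and in particular every oblivious adversary, BPL satisfies*
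$$\mathcal R(T)\le\Big(\frac1{\sqrt2}+C\varepsilon^{1/4}+o(1)\Big)\sqrt{KT}.$$

**Theorem 3.** *For every $\alpha\in(0,1]$,*
$$\liminf\frac{\mathcal R^*_{\lceil\alpha T\rceil}}{\sqrt{KT}}\ge\max\Big\{\frac12,\ \frac1{\sqrt2}-C\alpha^{1/4}\log\frac e\alpha\Big\}.$$

Letting $\varepsilon$ and $\alpha$ tend to zero diagonally gives
$$\mathcal R^*_d=(1+o(1))\sqrt{KT/2}$$
whenever $d/T\to0$ sufficiently slowly. To compare this with adaptive adversaries, we use an auxiliary bound.

**Proposition 4.** $\liminf\mathcal R_1^*/\sqrt{KT}\ge1$.

**Corollary 5.** *For every $\alpha\in(0,1]$, we have $\liminf \mathcal R_1^*/\mathcal R^*_{\lceil\alpha T\rceil}\ge\sqrt2$. In particular, this holds for the ratio of the adaptive to the oblivious minimax pseudo-regret.*

**Corollary 6.** *For every sufficiently small $\varepsilon$, there is a policy that satisfies the bound of Theorem 2 and has the following property for all sufficiently late terms of (1). In every stochastic bandit with a unique optimal arm $i^*$ and gaps $\Delta_j$,*
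$$\mathcal R(T)\le\Big(36+\frac6\varepsilon\Big)\sum_{j\ne i^*}\frac{1+\log T}{\Delta_j}.$$

Corollary 5 is immediate from Theorem 2 and Proposition 4. The lower bounds are proved in Appendix C, and Corollary 6 in Appendix D.

### 4.2. Proof of Theorem 2

Fix a comparator $i$. Let $\tau$ be the round at whose end BPL stops, with $\tau=T$ if it does not stop. Let $\zeta\le\infty$ be the round at whose end $i$ is promoted. Define
$$A_t=\sum_{s\le t}(g_{s,i}-\langle v_s,g_s\rangle),\qquad A^*=\max_{0\le t\le\tau}A_t,\qquad V_t=A_t-\sum_{s\le t}\rho_s .$$
Thus $A_t$ is the regret of the reference policy, and $V_t$ is that regret net of rent.

**Lemma 7.** $\displaystyle\mathbb E\sum_{t\le\tau}(g_{t,i}-g_{t,I_t})\le\mu+\mathbb E[(1-\varepsilon)A_\tau-U_\tau]+(C\varepsilon^{1/4}+o(1))Q.$

*Proof.* The conditional expected regret in round $t$ is
$$(1-\varepsilon)(g_{t,i}-\langle v_t,g_t\rangle)+\varepsilon(g_{t,i}-\langle u_t,g_t\rangle)-\sum_jx_{t,j}(g_{t,j}-\langle v_t,g_t\rangle).$$
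By Lemma 1, the middle terms contribute at most $9\sqrt\varepsilon Q$.

For the last terms, take expectations in (2) and sum over arms and rounds. Rounding preserves means, and $\pi_t$ has conditional mean $\langle v_t,g_t\rangle$. Immigration totals at most $KT\iota=\mu$, and the initial populations total at most $2n\varepsilon\theta\mu$ in expectation. Each promotion removes at least $h\theta\mu$, and all other final populations are nonnegative. Hence
$$\mathbb E\sum_{t\le\tau}\sum_jx_{t,j}(g_{t,j}-\langle v_t,g_t\rangle)\ge\mathbb EU_\tau-\mathbb E\sum_{t\le\tau}(1-X_t)\rho_t-\mu-2n\varepsilon\theta\mu.$$
Since $f(X)\le T^{-2}$ for $X\le1-5\varepsilon$, the sum involving $1-X_t$ has expectation at most $5\varepsilon(W+\rho)+\rho/T$. ∎

**Lemma 8.** *Both $\mathbb E(A^*-W/2)^+$ and $\mathbb E(A_\tau-A_{\tau\wedge\zeta})^+$ are at most $C\varepsilon^{1/4}Q$.*

**Lemma 9.** $\mathbb EV_{\tau\wedge\zeta}^+\le\mu+(C\varepsilon^{1/4}+o(1))Q.$

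These are proved in Appendices A and B. Lemma 9 is the rigorous form of the exponential perturbation, and it is the only place where the delay is used.

If BPL stops, then $U_\tau\ge W$. By Lemma 1, the remaining conditional expected regret is at most $9Q\le W/2$, and
$$(1-\varepsilon)A_\tau-U_\tau+9Q\le(A^*-W/2)^+.$$
If BPL does not stop, we use
$$(1-\varepsilon)A_\tau-U_\tau\le(1-\varepsilon)V_\tau\le V^+_{\tau\wedge\zeta}+(A_\tau-A_{\tau\wedge\zeta})^+.$$
Lemmas 7–9 now bound the regret by $2\mu+(C\varepsilon^{1/4}+o(1))Q$, and $2\mu=\sqrt{KT/2}$. ∎

## 5. Conclusion

Sampling noise can serve as the perturbation of a perturbed leader, provided the adversary cannot react to it quickly. This gives regret $\sqrt{KT/2}$, which is exactly minimax for slowly reacting adversaries and impossible against fully adaptive ones.

The exact constant for completely oblivious adversaries remains open: we place it in $[1/2,1/\sqrt2]$. Our results are asymptotic and use a known horizon, and the parameters are not intended for practice. The condition $\log T=o(K)$ is used only to decouple the rent from a single arm.

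## A. Proofs of Lemmas on the Reference Policy

We use the standard regret decomposition for Tsallis regularization. Put $\varphi(w)=\sum_j\sqrt{w_j}-1$. Suppose $w_t$ minimizes $\sum_{s<t}\langle w,\hat\ell_s\rangle-2a_t\varphi(w)$ over the simplex, where $0=a_0<a_1\le a_2\le\cdots$. For any scalars $c_s$ such that $y_{s,k}=\hat\ell_{s,k}-c_s>-a_s$,
$$\sum_{s\le t}\langle w_s-e_j,\hat\ell_s\rangle\le\sum_{s\le t}\Big[2(a_s-a_{s-1})\varphi(w_s)+\sum_k\frac{w_{s,k}^{3/2}y_{s,k}^2}{a_s+\sqrt{w_{s,k}}\,y_{s,k}}\Big].\tag{4}$$
This follows by telescoping the minimum values and using
$$\sup_{v\ge0}\Big\{(w-v)y-\frac{a(\sqrt v-\sqrt w)^2}{\sqrt w}\Big\}=\frac{w^{3/2}y^2}{a+\sqrt w\,y}.$$

### A.1. Proof of Lemma 1

At most one coordinate of $\hat\ell_t$ is nonzero, and $e^x-1\le x/(1-x)$ on $[0,1)$. Thus, for predictable coefficients $b_k\in[0,1]$,
$$\mathbb E_t\exp\Big(\sum_kb_k\hat\ell_{t,k}/\Gamma\Big)\le1+\sum_kb_k\bar\ell_{t,k}/\Gamma,$$
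where $\mathbb E_t$ conditions on the past and the current losses. This proves the supermartingale claim. Ville's inequality, with $b_k=\sqrt{w_{t,k}}$ and with $b_k=1$, gives uniformly in $t$
$$\sum_{s\le t,k}\sqrt{w_{s,k}}\,\hat\ell_{s,k}\le T\sqrt N+\Gamma E_1,\qquad\sum_{s\le t,k}\hat\ell_{s,k}\le NT+\Gamma E_2.$$

Let $\tilde Y_s=Y_s\mathbf 1[\text{turn}]/\varepsilon$. It is nonnegative, with mean $\langle w_s,\bar\ell_s\rangle$ and second moment at most $1/\varepsilon$. The inequality $e^{-x}\le1-x+x^2/2$ and Ville's inequality give
$$\sum_{s\le t}(\langle w_s,\bar\ell_s\rangle-\tilde Y_s)\le\frac T{2\varepsilon\Gamma}+\Gamma E_3\le\Gamma(1+E_3).$$

Next,
$$\tilde Y_s=\langle w_s,\hat\ell_s\rangle+\frac1{\varepsilon\Gamma}\sum_k\hat\ell_{s,k},$$
and the last term sums to at most $\Gamma(1+E_2)$. Finally, $w_{s,k}\hat\ell_{s,k}\le1/\varepsilon$, so the right side of (4) with $c_s=0$ is at most $\Gamma(3+E_1)$. Adding the three bounds proves the lemma. ∎

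### A.2. Proof of Lemma 8

Since $P\le3\varepsilon^{13/4}K+1$, the reference copy has $\Gamma\le3\varepsilon Q$ for large $K$. The background copy has $\Gamma=Q/\sqrt\varepsilon$.

The quantity $A_t$ is the background regret to $i$ plus the reference regret to the slot $u_t$. Lemma 1 and Ville's inequality therefore give $\mathbb E(A^*)^4\le CQ^4/\varepsilon^2$. The first claim follows from $(a-w)^+\le a^4/w^3$.

For the second claim, suppose $\zeta<\tau$ and let $J$ be the slot assigned to $i$. Then $A_\tau-A_\zeta$ equals the reference regret to $J$ through round $\tau$. Each slot has conditional probability at most $1/P$ of being $J$. Hence, on this event,
$$\mathbb ED_{\zeta,J}^+\le\frac1P\sum_{j=1}^{2P}\mathbb E\max_tD_{t,j}^+\le2\Gamma.$$
Ville's inequality, applied after the assignment, gives $\mathbb E(D_{\tau,J}-D_{\zeta,J})^+\le\Gamma$. By Lemma 1, the required expectation is at most $11\Gamma\le33\varepsilon Q$. ∎

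## B. Proof of Lemma 9

### B.1. Decoupling the Comparator

Step 2 of BPL can be generated as follows. Reserve an event $\{Z_t=1\}$ of probability $\varepsilon$, disjoint from the two turns and from scouting any arm other than $i$. On this event, scout $i$ with probability $x_{t,i}/\varepsilon$, and otherwise pull from $v_t$ and ignore the feedback. This is possible because $X_t\le1-3\varepsilon$ and $x_{t,i}<h\le\varepsilon$. The $Z_t$ are i.i.d. Bernoulli$(\varepsilon)$.

Fix a block that starts before BPL stops and before $i$ is promoted. Condition on the history and on the adversary's randomness. Because of the delay, all rewards in the block are now fixed. Number its rounds from one.

Define a *shadow process* by making two changes: the rent probability is $f(X_t-x_{t,i})$, and $i$ is never promoted. Let $\tau'$ be its last round in the block, allowing for stopping. We follow the population of $i$ only until the first round $\zeta'$ at whose end it reaches $h/\eta_i$.

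In the shadow process, this population affects nothing else. Consequently,
$$\mathcal G=\sigma\big(\tau',(Z_t,\pi_t,\rho_t)_{t\le\tau'}\big)$$
is independent of $\theta_i$, $r_i$, and the scouting and rounding coins of $i$.

Couple the two processes using the same coins. They agree through round $\tau'\wedge\zeta'$ unless a rent decision differs. Since
$$f(X_t)-f(X_t-x_{t,i})\le\frac{2h\log T}\varepsilon f(X_t),$$
inequality (3) bounds the probability of any such difference by $O(\log T/K)=o(1)$.

In either process, define
$$G_t=\sum_{s\le t}\Big(\frac{Z_sg_{s,i}}\varepsilon-\pi_s-(1+\varepsilon)\rho_s\Big).$$
Let $t_y$ be the first time that $G_t\ge y$ in the shadow process, and put $\mu'=\mu/(1-3\delta)$.

**Lemma 10.** *On a $\mathcal G$-measurable event of probability $1-o(1)$, for every $y>0$ with $t_y\le\tau'$,*
$$\mathbb P[\zeta'>t_y\mid\mathcal G]\le e^{-y/\mu'}+4\delta.$$

### B.2. Proof of Lemma 10

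Divide the block into windows of length $\lceil T^{1/3}\rceil$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the average of $Z_t/\varepsilon$ is at most $1+T^{-1/9}$ in every complete window. We work on this event.

Condition on $\mathcal G$ and $\theta_i$. Write $\eta=\eta_i$, $g_t=g_{t,i}$, and $z_t$ for the population of $i$ at the start of round $t$. We will use $\iota=\theta_i\eta/8$ and $\eta^2T=O(1/K)$.

**One step.** Put
$$\bar\lambda=\frac{\delta\varepsilon\theta}{100},\qquad m_t=1+\eta\Big(\frac{Z_tg_t}\varepsilon-\pi_t-\rho_t\Big).$$
Fix $z_t\in\{0\}\cup[1,h/\eta)$, and let $\tilde z$ be the next population before rounding. The conditional probability of scouting is $Z_t\eta z_t/\varepsilon$. For $0\le\lambda\le\bar\lambda$, we have $e^{-\lambda g_t}-1\le-\lambda g_t+(1+\delta)\lambda^2/8$. Therefore
$$\mathbb Ee^{-\lambda\tilde z}\le F:=\exp\Big(-\lambda\iota-z_t\lambda\Big[m_t-\frac{(1+\delta)Z_t\eta\lambda}{8\varepsilon}\Big]\Big).$$

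By the error bound for linear interpolation, rounding adds at most $\lambda^2\omega/2$, where $\omega=\mathbb E[\tilde z(1-\tilde z)^+]\le1$. In a round without rent, $\omega\le\eta/\varepsilon$, as the following cases show.

- If $z_t=0$, then $\tilde z=\iota$.
- If $z_t\ge1$ and $Z_t=0$, then $\tilde z\ge1-\eta/(2\varepsilon)$.
- If $z_t\ge1$ and $Z_t=1$, then $\pi_t=0$. The event $\tilde z<1$ requires scouting from $z_t\le3/2$, so $\omega\le3\eta/(8\varepsilon)$.

In any round, $\omega=0$ if $z_t>2$, while $F\ge e^{-3}$ if $z_t\le2$. Thus
$$\mathbb Ee^{-\lambda z_{t+1}}\le F\exp\big(11\lambda^2(\eta/\varepsilon+\mathbf 1[\rho_t>0])\big).\tag{5}$$
Our choice of $\bar\lambda$ ensures $11\lambda^2\eta/\varepsilon\le\delta\iota\lambda$. By (3), the rent terms in this exponent total at most $\delta$ over the block.

**Backward recursion.** Set $\lambda_{t_y+1}=\lambda_*=\delta\eta/h$, which is $o(1)$. For $t\le t_y$, define
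$$k_t=\frac{(1+\delta)Z_t\eta\lambda_{t+1}}{8\varepsilon},\qquad\lambda_t=\min\{\bar\lambda,\lambda_{t+1}(m_t-k_t)\},\qquad\Sigma=\iota\sum_{t\le t_y}\lambda_{t+1}.$$
On $\{\zeta'>t_y\}$ we have $\lambda_*z_{t_y+1}<\delta$. Iterating (5) for the process killed at $\zeta'$ gives
$$\mathbb P[\zeta'>t_y\mid\mathcal G,\theta_i]\le e^{2\delta-(1-\delta)\Sigma}\,\mathbb Ee^{-\lambda_1z_1}.\tag{6}$$

For $\lambda\le1$ and $x\ge0$, we have $\mathbb Ee^{-\lambda\mathrm{Round}(x)}\le e^{-\lambda x/2}$. The variable $e^{-r_i/\theta_i}$ has density $\theta_is^{\theta_i-1}$ on $(0,1)$. Its Laplace transform at $a$ is at most $a^{-\theta_i}$, because $\theta_i\le1$. Hence
$$\mathbb Ee^{-\lambda_1z_1}\le\min\Big\{1,\Big(\frac{\lambda_1\varepsilon}{2K\eta}\Big)^{-\theta_i}\Big\}.\tag{7}$$

We also use $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$. Together with $\eta\rho\le\varepsilon$, it gives
$$\eta(G_t-G_{t-1})-k_t-\xi_t\le\log(m_t-k_t)\le\eta(G_t-G_{t-1})+\varepsilon\eta\rho_t,\tag{8}$$
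where $\xi_t=\eta^2/\varepsilon^2+2\eta\mathbf 1[\rho_t>0]$. Here $\sum_t\xi_t=o(1)$ and $\sum_t\varepsilon\eta\rho_t=O(1)$.

Let
$$D=G_{t_y}-\min_{0\le t\le t_y}G_t,\qquad L=\tfrac12\log(T/K).$$
Then $L\to\infty$ and $\log(\bar\lambda/\lambda_*)=L+O(1)$. We distinguish three cases.

**Case 1: $\eta D\le L-\sqrt L$.** By the upper bound in (8), the cap $\bar\lambda$ is never reached. In a complete window without rent, $\lambda_t$ varies by a factor $\exp(O(\eta T^{1/3}))=1+o(1)$. The other $O(1)$ windows contribute $o(1)$ to $\sum_tk_t$. The bound on the window averages of $Z_t$ thus gives
$$\theta_i\sum_tk_t\le(1+2\delta)\Sigma+o(1).$$
Summing the lower bound in (8), and using $\theta_i\eta=1/\mu$, yields
$$\theta_i\log\frac{\lambda_1\varepsilon}{2K\eta}\ge\frac y\mu-(1+2\delta)\Sigma-2\theta\log\frac{2Kh}{\delta\varepsilon}-o(1).$$
The logarithmic term is at most $2\delta^3\log(2/\delta^9)\le\delta/2$. So (6) and (7) bound the conditional probability by
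$$\exp\Big(2\delta-(1-\delta)\Sigma-\big(y/\mu-\delta-(1+2\delta)\Sigma\big)^+\Big)\le e^{3\delta-y/\mu'}.$$

**Case 2: $\eta D\ge L+\sqrt L$.** At a step where the cap is reached, $\bar\lambda/2\le\lambda_{t+1}\le\lambda_t$. Also $G_t-G_{t-1}\le1/\varepsilon$. Using (8) at the other steps, we find that every step satisfies
$$\log\frac{\lambda_t}{\lambda_{t+1}}\ge\eta(G_t-G_{t-1})-\frac{2\eta\lambda_{t+1}}{\varepsilon\bar\lambda}-\xi_t.$$
Sum this from the time of the minimum of $G$ to $t_y$. Since $\lambda_t\le\bar\lambda$, we obtain
$$\frac{2\eta}{\varepsilon\bar\lambda}\sum_t\lambda_{t+1}\ge\sqrt L-O(1).$$
Thus $\Sigma\to\infty$, and (6) is $o(1)$.

**Case 3: $|\eta D-L|<\sqrt L$.** The quantity $D$ is $\mathcal G$-measurable, whereas $\theta_i=1/(\eta\mu)$ is uniform on $[\theta,2\theta]$ independently of $\mathcal G$. This case therefore has conditional probability $O(L^{-1/2})=o(1)$.

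Averaging over $\theta_i$ and using $e^{3\delta}-1+o(1)\le4\delta$ proves Lemma 10. ∎

### B.3. Summing over Blocks

In the shadow process, let $M=\min\{W,\max_{0\le t\le\tau'}G_t\}$. The increments of $G$ are smaller than $1/\varepsilon$. Hence reaching level $y+1/\varepsilon$ by time $\zeta'$ implies $\zeta'>t_y$. On the event of Lemma 10,
$$\mathbb E\Big[\min\Big\{W,\max_{0\le t\le\tau'\wedge\zeta'}G_t\Big\}\Bigm|\mathcal G\Big]\le\frac1\varepsilon+\mu'(1-e^{-M/\mu'})+4\delta W.$$
The same lemma gives
$$\mathbb P[\zeta'\le\tau'\mid\mathcal G]\ge1-e^{-M/\mu'}-4\delta.$$

Now return to the real process. Let $M_k\ge0$ be the maximum of $G$ in block $k$ up to time $\tau\wedge\zeta$, and let $M_k=0$ for later blocks. The last two displays and the coupling imply
$$\mathbb E\min\{W,M_k\}\le\mu'\,\mathbb P[\zeta\in\text{block }k]+C\delta W+o(Q).$$
Arm $i$ is promoted at most once, and $n\delta=\varepsilon$. Therefore
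$$\sum_k\mathbb E\min\{W,M_k\}\le\mu+C\varepsilon W+o(Q).\tag{9}$$

Let $\bar G_t$ sum the increments of $G$ from the start of the game, so that $\bar G_{\tau\wedge\zeta}\le\sum_kM_k$. The process
$$V_t-\bar G_t-\varepsilon\sum_{s\le t}\rho_s$$
is a martingale whose increments have variance at most $1/(2\varepsilon)$. Its expected absolute value at $\tau\wedge\zeta$ is $O(\sqrt T)=o(Q)$. With (9), this gives
$$\mathbb E\min\{W,V^+_{\tau\wedge\zeta}\}\le\mu+C\varepsilon W+o(Q).$$
Since $V_t\le A^*$, Lemma 8 bounds the part above $W$. This proves Lemma 9. ∎

## C. Proofs of Lower Bounds

In this appendix, rewards are $1-\ell_{t,j}\in\{0,1\}$ and are conditionally independent Bernoulli variables. Fix $\varepsilon\in(0,1)$ and let $T'=\lfloor(1-\varepsilon)T\rfloor$. All rewards are zero after $T'$. Sums over rounds are restricted to $t\le T'$.

### C.1. Proof of Theorem 3

We use the change-of-measure argument of Garivier et al. (2019). Put $q=\lceil T/\sqrt K\rceil$. Suppose that, under a law $\mathbb P$, the index $J$ is uniform on at least $K-1$ arms and independent of the play. Let $\mathcal E_t$ be the event that $J$ is pulled fewer than $q$ times before round $t$. Then $p=\mathbb P[\mathcal E_t]=1-o(1)$.

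Stop the observations at round $t-1$ or at the $q$-th pull of $J$, whichever comes first. Suppose the divergence from $\mathbb P$ to another law $\mathbb P'$, for $J$ and these observations, is at most $H=O(1)$. Data processing gives
$$H\ge p\log\frac1{\mathbb P'[\mathcal E_t]}+p\log p+(1-p)\log(1-p).$$
Therefore
$$\mathbb P'[\mathcal E_t]\ge e^{-H}-o(1).\tag{10}$$

**Oblivious adversaries.** Give a uniformly random arm $J$ mean $1/2+\Delta_t$, where $\Delta_t=\frac12\sqrt{K/(T-t)}$. Give all other arms mean $1/2$. Compare this law with the one in which every mean is $1/2$. The divergence is at most
$$\frac{2+o(1)}K\sum_{s<t}\Delta_s^2=\frac12\log\frac T{T-t}+o(1).$$
Arm $J$ is pulled in at most $q$ of the rounds in which $\mathcal E_t$ holds. By (10), the average regret is at least
$$\sum_t\Delta_t\big(\sqrt{1-t/T}-o(1)\big)-q\max_t\Delta_t=\Big(\frac{1-\varepsilon}2-o(1)\Big)Q.$$
Letting $\varepsilon\to0$ gives the bound $1/2$ for every delay.

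**Delayed adversaries.** Put $b_t=T/(T-t)$ and $c_t=b_t\mu/T$, where $\mu=Q/\sqrt8$. Draw $J_1,J_2,\dots$ independently and uniformly from $[K-1]$. Under the law $\mathbb P_m$, the arms $J_1,\dots,J_m$ are *special*, and the other arms in $[K-1]$ are *ordinary*. The means at round $t$ are as follows.

- Arm $K$ has mean $1/2$.
- An ordinary arm has mean $1/2-c_t$.
- A special arm has mean $1/2+c_t$ if it was pulled fewer than $q$ times through round $t-d$, and mean $1/2$ otherwise.

Given the indices, this adversary has delay $d=\lceil\alpha T\rceil$. Let $x_t^{(m)}$ be the probability under $\mathbb P_m$ that $I_t$ is ordinary.

Apply (10) to $\mathbb P_{m-1}$ and $\mathbb P_m$, with $J=J_m$. The two laws differ only when $J_m$ is pulled and is ordinary under $\mathbb P_{m-1}$. The divergence per such pull is $(8+o(1))c_t^2$. Thus we may take $H=H_t^{(m-1)}+o(1)$, where
$$H_t^{(m)}=\frac1T\sum_{s<t}b_s^2x_s^{(m)}\le\varepsilon^{-2}.$$
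Each special arm is pulled at most $q+d$ times while its mean exceeds $1/2$. The regret to $J_m$ under $\mathbb P_m$ is therefore at least
$$\sum_tc_t\big(e^{-H_t^{(m-1)}}+x_t^{(m)}\big)-m(q+d)\max_tc_t-o(Q).$$

Average over $m=1,\dots,M$, where $M=\lceil\alpha^{-1/2}\rceil$. Let $\bar x_t$ and $\bar H_t$ denote averages over $m=0,\dots,M-1$. The two averages of $x_t^{(m)}$ differ by at most $1/M$. By Jensen's inequality,
$$\frac{\mathcal R_d^*}\mu\ge\frac1T\sum_tb_t(e^{-\bar H_t}+\bar x_t)-\frac{3\sqrt\alpha}\varepsilon-o(1).$$

Exchanging the order of summation gives $\sum_t\bar H_t\le\sum_tb_t\bar x_t$. Also $be^{-H}+H\ge1+\log b$ for all $H$. The first term above is thus at least
$$\int_\varepsilon^1\Big(1+\log\frac1s\Big)ds-o(1)=2-2\varepsilon-\varepsilon\log\frac1\varepsilon-o(1).$$
Taking $\varepsilon=\alpha^{1/4}/2$ completes the proof. ∎

### C.2. Proof of Proposition 4

We use the square-root potential of Lattimore & Szepesvári (2019), here for a lower bound. Draw $J$ uniformly from $[K]$. Let $p_t$ be its posterior given the player's observations, which an adversary with delay one can compute. Put
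$$a_t=\sqrt{T-t+1},\qquad S_t=\sum_j\sqrt{p_{t,j}}.$$
Assume $\varepsilon\le1/4$.

In round $t$, call arm $j$ *active* if $\varepsilon^2/K\le p_{t,j}\le\varepsilon$. Put $\Delta_j=1/(a_t\sqrt{p_{t,j}})=o(1)$ for active arms and $\Delta_j=0$ otherwise. Inactive arms have mean $1/2$. An active arm has mean
$$\frac12-\frac{\Delta_j}2+\Delta_j\frac{\mathbf 1[J=j]-p_{t,j}}{1-p_{t,j}}.$$
Inactive arms contribute at most $\varepsilon\sqrt K+\varepsilon^{-1/2}$ to $S_t$. The conditional regret to $J$ from pulling any arm $j$ is therefore
$$\frac12\sum_kp_{t,k}\Delta_k+\frac{\Delta_j}2\ge\frac{S_t-(\varepsilon+o(1))\sqrt K}{2a_t}+\frac{\Delta_j}2.\tag{11}$$

Pulling an inactive arm leaves the posterior unchanged. After pulling an active arm $j$, each ratio $p_{t+1,k}/p_{t,k}$ is $1+o(1)$ and has mean one. Its variance is $(4+o(1))\Delta_j^2$ for $k=j$. For $k\ne j$, it is $(4+o(1))\Delta_j^2p_{t,j}^2/(1-p_{t,j})^2$. Expanding the square root to second order, and using $\Delta_j\le\sqrt K/(\varepsilon a_t)$, gives
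$$0\le a_t\,\mathbb E[S_t-S_{t+1}\mid\text{past},I_t=j]\le\frac{\Delta_j}2+\frac{(\varepsilon+o(1))\sqrt K}{a_t}.$$

Since $a_t-a_{t+1}=(1+o(1))/(2a_t)$, the regret in (11) is at least
$$\mathbb E[a_tS_t-a_{t+1}S_{t+1}\mid\text{past},I_t=j]-\frac{2\varepsilon\sqrt K}{a_t}.$$
We have $a_1S_1=Q$ and $S_t\le\sqrt K$. Summing over $t\le T'$ gives average regret at least $(1-\sqrt\varepsilon-4\varepsilon-o(1))Q$. Let $\varepsilon\to0$. ∎

## D. Proof of Corollary 6

First run Tsallis-INF, that is, the rule in (4) with $a_t=2\sqrt t$ and $\hat\ell_{t,j}=\ell_{t,j}\mathbf 1[I_t=j]/w_{t,j}$. Let
$$\Lambda_t=\sum_{s\le t}\frac{\varphi(w_s)}{\sqrt s},$$
and let $\sigma$ be the first round with $\Lambda_t\ge\varepsilon Q$, or $T$ if there is none. After round $\sigma$, run BPL with horizon parameter $T$. Theorem 2 applies to this second phase by padding it with zero losses.

Take $c_t=\ell_{t,I_t}$ in (4). Then $\mathbb E_ty_{t,j}^2\le(1-w_{t,j})/w_{t,j}$, and each denominator is at least $\sqrt t$. Since $\sum_j\sqrt{w_j}(1-w_j)\le2\varphi(w)$, the regret of the first phase satisfies
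$$R_1\le6\,\mathbb E\Lambda_\sigma\le6(\varepsilon Q+\sqrt K).$$
This proves the adversarial bound.

In the stochastic setting, we use the self-bounding argument of Zimmert & Seldin (2021). Put $H=\sum_{j\ne i^*}(1+\log T)/\Delta_j$. We have
$$\varphi(w)\le\sum_{j\ne i^*}\sqrt{w_j},\qquad12\sqrt{w_j/t}\le\Delta_jw_j+\frac{36}{\Delta_jt}.$$
Hence $12\,\mathbb E\Lambda_\sigma\le R_1+36H$, which gives $\mathbb E\Lambda_\sigma\le6H$ and $R_1\le36H$.

By Markov's inequality, BPL is started with probability at most $6H/(\varepsilon Q)$. For sufficiently small $\varepsilon$, its conditional regret is at most $Q$ by Theorem 2. The total regret is therefore at most $(36+6/\varepsilon)H$. ∎
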